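# Bounded User Commitment in Behavior Composition

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a target behavior has no exact composition, one can offer its supremal realizable target fragment instead. That fragment is nondeterministic: with each request, the user chooses among several transitions and so commits to part of her future. We ask whether the same request sequences can be offered by a realizable fragment with at most $k$ choices per request. We show that this is decidable, and that it is Ackermann-complete for $n$ deterministic available behaviors, for all fixed $2\le k<n$. With three deterministic behaviors, going from three choices to two can cause a growth in size that no primitive recursive function bounds. If the user may first select one of finitely many such fragments, whose number is not prescribed, the question becomes undecidable for all fixed $2\le k<n$.

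## 1 Introduction

This paper studies how much a user must reveal in advance in order to be served by a behavior composition system. The composition problem asks for a controller that implements a virtual *target* behavior by delegating each requested action to one of $n$ *available* behaviors [5]. Often there is no such controller, because the right delegation depends on requests that have not yet been made.

The established remedy is to replace the target by its *supremal realizable target fragment* (SRTF) [17, 18]. The SRTF may have several transitions for one action, and the user selects one with each request. Felli, Yadav, and Sardina [7] compute it for deterministic available behaviors by supervisory control: they make all events of a plant controllable and then erase the delegation indexes. In effect, the user chooses among up to $n$ machines at every step. In their mining example, a repair request can carry a commitment about whether she will dig next.

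We ask whether so many choices are needed: *can all request sequences of the SRTF be offered by a realizable fragment that presents at most $k$ choices per request?* For $k=2$, each request comes with at most one yes/no question. Pruning the SRTF does not settle the matter, since a fragment may ask a question early and store the answer.

The contributions are the following.

- A reduction to the supervision of an infinite plant, which shows that the question is decidable for arbitrary available behaviors and that finite fragments always suffice (Theorems 3 and 4, Corollary 1).
- A matching lower bound. For all fixed $2\le k<n$, the question is Ackermann-complete for $n$ deterministic behaviors (Theorem 5). The smallest solution has no primitive recursive size bound, although the SRTF has polynomial size (Corollary 2).
- A proof that, for the same $k$ and $n$, it is undecidable whether some finite family of such fragments offers all the sequences (Theorem 6).

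For deterministic behaviors and fixed $k$ and $n$, with the action alphabet part of the input, the picture is as follows. The first row follows from known results on automata, as explained in Section 3.

| | One fragment | Some finite family |
|---|---|---|
| $k=1$ | in P | in EXPTIME |
| $2\le k<n$ | **Ackermann-complete** | **undecidable** |
| $k\ge n$ | always exists | always exists |

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. Vectors are ordered componentwise, and $|x|$ is the sum of the entries of $x$.

### 2.1 Behavior Composition and Target Fragments

A *behavior* is a finite transition system with an initial state, labelled by actions from a finite set $A$. It is *deterministic* if each state has at most one successor per action. Its language $L(\mathcal B)$ consists of the labels of finite paths from the initial state. We write $\mathcal B\preceq\mathcal B'$ if there is a *simulation*: a relation containing the pair of initial states such that, from any related pair, each transition of $\mathcal B$ is matched by an equally labelled transition of $\mathcal B'$ leading to a related pair.

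A *system* is a tuple $\mathcal S=\langle\mathcal B_1,\dots,\mathcal B_n\rangle$ of behaviors. An *$(a,j)$-successor* of a system state $\vec b$ is obtained by letting $\mathcal B_j$ take an $a$-transition while the others stay still. The *target* $\mathcal T$ is a deterministic behavior.

Fragments may be nondeterministic, and their users request transitions. A behavior $\mathcal F$ is *realizable* in $\mathcal S$ if some relation $R$ contains the pair of initial states and has the following property. Whenever $(f,\vec b)\in R$ and $f\xrightarrow{a}f'$, there is an index $j$ such that $\vec b$ has an $(a,j)$-successor and $(f',\vec b')\in R$ for every such successor $\vec b'$. This is the usual characterization of exact compositions [5]. A *realizable target fragment* (RTF) is a realizable $\mathcal F$ with $\mathcal F\preceq\mathcal T$.

We use the following form of the SRTF $\mathcal T^*$, essentially the belief construction of [17]. Its states are pairs $(t,E)$ of a target state and a nonempty set of system states, starting from $(t_0,\{\vec b_0\})$. There is a transition $(t,E)\xrightarrow{a}(t',E')$ when $t\xrightarrow{a}t'$ and, for some map $j:E\to[n]$, every $\vec b\in E$ has an $(a,j(\vec b))$-successor and $E'$ is the set of all these successors.

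**Lemma 1.** *$\mathcal F$ is an RTF iff $\mathcal F\preceq\mathcal T^*$. This also holds if $\mathcal F$ has infinitely many states.*

*Proof.* Let $\mathcal F$ be an RTF, with realizability relation $R$. Relate $f$ to $(t,E)$ when $t$ simulates $f$ and $\{f\}\times E\subseteq R$. This is a simulation, the map $j$ being supplied by $R$. Conversely, take a simulation by $\mathcal T^*$. Whenever it relates $f$ to $(t,E)$, relate $f$ to $t$ and to every member of $E$. The two resulting relations witness $\mathcal F\preceq\mathcal T$ and realizability. □

For a deterministic system, all reachable sets $E$ are singletons. Then $\mathcal T^*$ is the product of $\mathcal T$ and $\mathcal S$ with the indexes erased, as obtained from the maximal composition plant of [7]. It has at most $n$ successors per state and action, and polynomial size for fixed $n$.

### 2.2 Counter Machines and Ackermannian Complexity

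Let $\mathrm{Ack}$ be the Ackermann function. The class ACKERMANN consists of the problems decidable in time $\mathrm{Ack}(\rho(m))$ on inputs of size $m$, for some primitive recursive $\rho$. Hardness refers to primitive recursive reductions. The class is closed under complement, and its hard problems are not primitive recursive [15].

We need a quantitative form of Dickson's lemma.

**Theorem 1** ([8, 15]). *There is a primitive recursive $\rho$ with the following property. Let $d\ge1$, $m\ge2$ and $N=\mathrm{Ack}(\rho(d+m))$. If $y_0,\dots,y_N\in\mathbb N^d$ and the entries of each $y_i$ are at most $m^{i+1}$, then $y_i\le y_j$ for some $i<j$.*

A *counter machine* is a finite graph with an initial state, whose edges are instructions on counters that start at zero. A *reset machine* has instructions $\mathrm{inc}_i$, $\mathrm{dec}_i$ (disabled when counter $i$ is zero) and $\mathrm{reset}_i$ (which sets it to zero). Such machines are reset Petri nets in another notation. A *Minsky machine* has two counters and instructions $\mathrm{inc}_i$, $\mathrm{dec}_i$ and $\mathrm{zero}_i$ (enabled only when counter $i$ is zero), with at most one instruction enabled in each configuration.

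**Theorem 2** ([14, 15, 16]). *The existence of an infinite run is Ackermann-hard for reset machines and undecidable for Minsky machines.*

## 3 Composition with Bounded Commitment

Fix $\mathcal S$ and $\mathcal T$. Let $Q$ be the state set of $\mathcal T^*$, let $q_0$ be its initial state, and put $L=L(\mathcal T^*)$. For a word $w$, let $X_w\subseteq Q$ be the set of states reached by $w$. Thus $w\in L$ iff $X_w\ne\emptyset$.

**Definition 1.** An RTF is *$k$-branching* if each state has at most $k$ successors per action. It is *lossless* if its language is $L$. A *$k$-cover of size $c\ge 1$* is a list of $c$ many $k$-branching RTFs whose languages have union $L$.

A lossless $k$-branching RTF is a $k$-cover of size one. A user who knows her plan can carry it out in such a fragment exactly when she can carry it out in the SRTF, although she may have to commit earlier.

**Example 1.** The target repeats the cycle $\mathsf{dig}\cdot\mathsf{load}\cdot\mathsf{unload}_i$, where the user chooses a depot $i\in[3]$ each time. There are three trucks. An empty truck can execute $\mathsf{dig}$ and stay empty, or $\mathsf{load}$ and become full. A full truck $i$ can execute only $\mathsf{unload}_i$, which empties it. The SRTF is
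$$q_0\xrightarrow{\mathsf{dig}}q_1\xrightarrow{\mathsf{load}}r_i\xrightarrow{\mathsf{unload}_i}q_0\qquad(i\in[3]).$$
It has three choices at $\mathsf{load}$, and deleting any of them loses sequences. Yet there is a lossless 2-branching RTF. It asks at $\mathsf{dig}$ whether depot 1 will be used and, if not, asks at $\mathsf{load}$ which other depot will be.

To describe all such rearrangements, we use one *token* for each sequence of answers that is consistent with the requests so far. A *population* $x\in\mathbb N^Q$ has $x(q)$ tokens on state $q$. We write $x\Rightarrow_a y$ if every token of $y$ can be assigned a parent in $x$ so that:

- a token on $q'$ has its parent on a state $q$ with $q\xrightarrow{a}q'$; and
- no parent has more than $k$ children.

**Definition 2.** A *$c$-schedule* is a family $(x_w)_{w\in L}$ of nonzero populations such that $x_\epsilon$ consists of $c$ tokens on $q_0$, and $x_w\Rightarrow_a x_{wa}$ whenever $wa\in L$. A $c$-schedule *of depth $N$* is defined likewise on the words of length at most $N$.

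Finding a schedule is a supervisory control problem. Take a plant with marked states $(X_w,x)$, starting from $(\{q_0\},x_\epsilon)$. An uncontrollable request $a$ with $wa\in L$ leads to an unmarked state. From there, each nonzero $y$ with $x\Rightarrow_a y$ is a controllable event leading to $(X_{wa},y)$. Schedules correspond to nonblocking supervisors that enable one event after each request. Unlike the plants of [7], this one can be infinite.

**Example 2.** The fragment of Example 1 corresponds to one token on $q_0$, then two on $q_1$, then one on each $r_i$. Now remove $\mathsf{dig}$ from the target's cycle. One initial token cannot populate all three $r_i$, so there is no lossless 2-branching RTF. Two initial tokens can, and the survivor doubles again at $\mathsf{unload}_i$. By Theorem 3 below, there is a 2-cover of size two.

### 3.1 From Schedules to Fragments

Encode a set $X\subseteq Q$ by the characteristic vectors of $X$ and its complement. Theorem 1, with $d=3|Q|$ and $m=\max(c,k,2)$, gives a number $N$ with this property: every sequence $(X_0,x_0),\dots,(X_N,x_N)$ of sets and populations with $|x_i|\le ck^i$ has indexes $i<j$ with $X_i=X_j$ and $x_i\le x_j$.

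**Theorem 3 (Soundness).** *If there is a $c$-schedule of depth $N$, then there is a $k$-cover of size $c$.*

*Proof.* Call a word $w\in L$ of length at most $N$ *fresh* if it has no prefixes $u,v$ with $|u|<|v|$, $X_u=X_v$ and $x_u\le x_v$. The empty word is fresh, and prefixes of fresh words are fresh. Since $|x_w|\le ck^{|w|}$, fresh words have length less than $N$.

Let $w$ be fresh and $wa\in L$. If $wa$ is fresh, put $r(w,a)=wa$. Otherwise, let $r(w,a)$ be a prefix $u$ of $w$ with $X_u=X_{wa}$ and $x_u\le x_{wa}$. In both cases $r(w,a)$ is fresh and, deleting tokens if necessary,
$$X_{r(w,a)}=X_{wa},\qquad x_w\Rightarrow_a x_{r(w,a)}.$$

Build a finite transition system whose states are the tokens of the populations $x_w$, for fresh $w$. For each pair $(w,a)$ as above, fix a parent assignment and draw an $a$-transition from each parent to its children. Let $\mathcal F_i$ be this system started at the $i$th token of $x_\epsilon$. It is $k$-branching. Mapping each token to its state in $Q$ is a simulation, so $\mathcal F_i$ is an RTF by Lemma 1, and $L(\mathcal F_i)\subseteq L$.

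We claim that for each $v\in L$ there is a fresh $w$ with $X_w=X_v$ such that every token of $x_w$ is reached by $v$ in some $\mathcal F_i$. This holds for $v=\epsilon$. If it holds for $v$ and $va\in L$, then $X_{wa}=X_{va}\ne\emptyset$. Every token of $x_{r(w,a)}$ has a parent in $x_w$, so $r(w,a)$ works for $va$. All populations are nonzero, so the $\mathcal F_i$ cover $L$. □

**Theorem 4 (Completeness).** *If there is a $k$-cover of size $c$, even one whose members have infinitely many states, then there is a $c$-schedule.*

*Proof.* By Lemma 1, each member is simulated by $\mathcal T^*$. Label each of its finite initial paths with a state of $Q$ that simulates the path's last state, as follows. The empty path has label $q_0$. When a path labelled $q$ is extended by an $a$-transition, choose a matching $a$-successor of $q$.

The tokens of $x_w$ are the paths spelling $w$ in all $c$ members, each placed on its label. The parent of a path is obtained by removing its last transition. The branching bound gives $x_w\Rightarrow_a x_{wa}$, and the covering property gives $x_w\neq0$. □

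**Corollary 1.** *Given $\mathcal S$, $\mathcal T$, $k$ and $c$, the existence of a $k$-cover of size $c$ is decidable in ACKERMANN. Allowing infinite-state fragments does not change the answer.*

*Proof.* By Theorems 3 and 4, in either reading a cover exists iff there is a $c$-schedule of depth $N$. Exhaustive search takes time elementary in $N$ and the input size. □

When $k=1$, tokens do not multiply. A $c$-schedule is then a winning strategy in the $c$-explorability game [10] on $\mathcal T^*$, viewed as an automaton with all states accepting. Its existence for $c=1$ is decidable in time polynomial in the size of $\mathcal T^*$ [13], and its existence for some $c$ in exponential time [10]. This gives the first row of the table. The last row holds because $\mathcal T^*$ itself is $n$-branching for deterministic systems.

## 4 The Cost of Giving Up One Choice

Throughout this section, $k\ge2$ is fixed and $n=k+1$. The lower bounds extend to larger $n$ by adding behaviors that execute no target action.

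We want to use numbers of tokens as counters. The obstacle is that every request lets the population grow by a factor $k$, including the requests used to check the simulation. We first show how to cancel this growth exactly.

### 4.1 From Allocation Programs to Composition Problems

**Definition 3.** An *allocation program* has a finite set of *modes* with an initial mode, a finite set $P$ of *places* with an initial place $p_0$, and finitely many *operations*. An operation $o$ has:

- a source mode and a destination mode;
- a *move relation* $\to_o\ \subseteq P\times P$;
- a set of places called its *gates*; and
- an *exponent* $e_o(p)\in\{-4,\dots,4\}$ for each place $p$ that is not a gate.

Every mode is the source of some operation.

A play from $c$ starts in the initial mode with amount $c$ on $p_0$ and zero elsewhere. In each round, with current amounts $x$, the user picks an operation $o$ leaving the current mode. The supervisor then picks amounts $f(p,p')\ge0$ for the moves $p\to_o p'$, subject to $\sum_{p'}f(p,p')\le x(p)$. Put $y(p')=\sum_p f(p,p')$. A gate $p$ *opens* if $y(p)\ge1$, and this ends the play. Otherwise, play continues in the destination mode with
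$$x'(p)=0\ \text{ at gates},\qquad x'(p)=k^{e_o(p)}y(p)\ \text{ elsewhere}.$$

In *integer play*, all amounts are integers and $x'$ is rounded down. In *fluid play*, amounts are real and there is no rounding. The program is:

- *safe from $c$* if, in integer play, the supervisor can ensure that either a gate opens or $x$ is never zero;
- *drainable from $c$* if, in fluid play, the user can ensure that no gate opens and $\liminf|x|=0$.

To implement exponents and gates, we make the tokens guess a word in $[n]^\ell$. A *spread of $m$ tokens* is a function $h$ from the words over $[n]$ of length at most $\ell$ to $\mathbb N$, with $h(\epsilon)\le m$ and $\sum_{j}h(vj)\le k\,h(v)$ for $|v|<\ell$.

**Lemma 2.** *Let $m\ge1$ and $\ell\ge km$.*

*(a) There are a set $V\subseteq[n]^\ell$ of size $mk^{\ell-1}$ and a spread of $m$ tokens with value $k$ on every word of $V$.*

*(b) There is a nonempty set $V\subseteq[n]^\ell$ such that some spread of $m$ tokens is positive on all of $V$, but no spread of $m-1$ tokens is.*

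*Proof.* (a) Start with $h(\epsilon)=m$. For the first $\ell-1$ steps, divide $k\,h(v)$ as evenly as possible among the $k+1$ extensions of $v$. Each receives at most $\lceil k\,h(v)/(k+1)\rceil$. This is at most $h(v)$, and at most $h(v)-1$ if $h(v)>k$. Hence the values at depth $i$ are at most $\max(k,m-i)$.

At depth $\ell-1$, the values are therefore at most $k$, and they sum to $mk^{\ell-1}$. For each word $v$ of that length, give value $k$ to exactly $h(v)$ of its extensions. These extensions form $V$.

(b) Take a spread of $m$ tokens that is positive on as many words of length $\ell$ as possible, and let $V$ be the set of those words. Since $(1+1/k)^\ell\ge1+\ell/k>m$, we have $1\le|V|\le mk^\ell<n^\ell$. Suppose a spread of $m-1$ tokens were positive on $V$. Adding one token that follows a word outside $V$ would contradict maximality. □

**Lemma 3.** *From an allocation program one can compute, in elementary time, a target $\mathcal T$ and a system of $k+1$ deterministic behaviors such that $L=L(\mathcal T)$ and, for every $c\ge1$:*

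*(a) if the program is safe from $c$, there is a $k$-cover of size $c$;*

*(b) if the program is drainable from $c$, there is none.*

*Proof.* Add two places $\top$ and $\bot$, and let $P^+=P\cup\{\top,\bot\}$. Extend every operation with the moves $\top\to_o\top$ and $\bot\to_o\bot$, and set $e_o(\bot)=-1$. Neither new place is a gate. Tokens on $\top$ will survive forever, while $\bot$ serves only to ensure $L=L(\mathcal T)$. Put
$$s=|P^+|,\qquad U=k^{ns+1},\qquad\theta=Uk^s,\qquad\ell=k^5\theta.$$
One unit of the program will be represented by $U$ tokens.

For each operation $o$ and each $p\in P\cup\{\bot\}$, choose $V_{o,p}\subseteq[n]^\ell$ as follows. If $p$ is a gate of $o$, use Lemma 2(b) with $m=\theta$. Otherwise, use Lemma 2(a) with $m=\theta k^{-e_o(p)}$. In both cases $m$ is a positive integer with $km\le\ell$.

*The target.* It begins with $ns+1$ requests $\mathsf{start}$. It then follows the modes of the program. Each operation $o$ is a round of four stages:

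1. $\mathsf{move}(o,p)$ for all $p\in P^+$, in a fixed order;
2. $\mathsf{guess}(1),\dots,\mathsf{guess}(\ell)$;
3. for each $p\in P\cup\{\bot\}$, in a fixed order, the requests $\mathsf{test}(p,v_p,1),\dots,\mathsf{test}(p,v_p,n)$, where the user chooses $v_p\in V_{o,p}$;
4. $\mathsf{clear}(o,1),\dots,\mathsf{clear}(o,n)$.

All choices appear in the action names, so $\mathcal T$ is deterministic. Stage 1 has $s$ requests, and stages 3 and 4 together have $ns$.

*The system.* Each $\mathcal B_j$ holds a register $R_j\subseteq[\ell]$, initially empty. In addition, $\mathcal B_1$ holds a place $\pi\in P^+$, initially $p_0$, and a flag, initially down. The only transitions are these:

- $\mathsf{start}$: $\mathcal B_1$ can execute it, setting $\pi:=\bot$. Also, $\mathcal B_2$ can execute it without changing state.
- $\mathsf{move}(o,p)$: if the flag is down and $\pi\to_o p$, then $\mathcal B_1$ can execute it, setting $\pi:=p$ and raising the flag. Also, $\mathcal B_2$ can always execute it without changing state.
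- $\mathsf{guess}(i)$: any $\mathcal B_j$ can execute it, adding $i$ to $R_j$.
- $\mathsf{test}(p,v,j)$: $\mathcal B_j$ can execute it if $R_j$ is the set of positions of the letter $j$ in $v$. Also, $\mathcal B_1$ can execute it if $\pi\ne p$. No state changes.
- $\mathsf{clear}(o,j)$: only $\mathcal B_j$ can execute it, emptying $R_j$. For $j=1$ the flag must be up; it is lowered, and $\pi$ becomes $\top$ if it is a gate of $o$.

These behaviors are deterministic. The construction, including a brute-force search for the sets $V_{o,p}$, takes elementary time.

Consider a path of $\mathcal T^*$ during a round. It starts with empty registers and the flag down. It makes at most one move in stage 1, and it cannot finish the round unless it makes one. In stage 2, its registers record the sequence of delegations, a word in $[n]^\ell$. If its place is $p\neq\top$, it passes stage 3 exactly when that word is $v_p$. If its place is $\top$, it always passes.

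Every word of $\mathcal T$ is thus spelled by a path that goes to $\bot$ at the start, stays there, and records the right word $v_\bot$ in every round. Hence $L=L(\mathcal T)$.

*Proof of (a).* We turn the supervisor's strategy into a $c$-schedule, which suffices by Theorem 3. Until a gate opens, we keep $Ux(p)$ tokens on each place $p\in P$ at the start of each round. To initialize, delegate every $\mathsf{start}$ to $\mathcal B_2$ and give every token $k$ children. This yields $cU$ tokens on $p_0$.

The first request of a round reveals $o$, and the strategy supplies $f$. For each move $p\to_o p'$, set aside $Uf(p,p')$ tokens on $p$. They and their descendants delegate $\mathsf{move}(o,p')$ to $\mathcal B_1$ and the other requests of stage 1 to $\mathcal B_2$, with $k$ children at every step. Stage 1 then ends with $\theta y(p)$ tokens on each place $p$, all with the flag up.

If $p$ is not a gate, form $\lfloor k^{e_o(p)}y(p)\rfloor$ groups of $\theta k^{-e_o(p)}$ of these tokens. By Lemma 2(a), each group can put $k$ tokens on every word of $V_{o,p}$. Whichever $v_p$ the user picks, $k$ tokens per group survive, and they grow to $k\cdot k^{ns}=U$ tokens by the end of the round. This restores the invariant.

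If a gate $p$ opens, it holds at least $\theta$ tokens after stage 1. By Lemma 2(b) they can occupy every word of $V_{o,p}$, so some token reaches $\top$. From then on, it can always be given a child.

The populations are thus nonzero at the end of every round. They are also nonzero within rounds, since every round can be completed and a zero population has no children.

*Proof of (b).* Suppose a cover of size $c$ exists, and take a $c$-schedule by Theorem 4. We build a request sequence together with a fluid play that follows the user's draining strategy. The invariant after $i$ rounds is that the schedule has at most $Ux(p)$ tokens on each $p\in P$, at most $Uck^{-i}$ on $\bot$, and none on $\top$. It holds for $i=0$, since the $\mathsf{start}$ requests produce at most $cU$ tokens, all on $p_0$ or $\bot$.

Let the strategy pick $o$, and request stage 1. Tokens whose flag is still down have no descendants at the end of the round, so we ignore them. Let $\theta f(p,p')$ be the number of remaining tokens on $p'$ that descend from tokens on $p$ at the start of the round. Each of the latter has at most $k^s$ descendants, so $\sum_{p'}f(p,p')\le x(p)$ for $p\in P$. We use $f$, restricted to $P$, as the supervisor's fluid move. There are now $\theta y(p)$ tokens on $p$, where we extend this notation to $y(\bot)\le ck^{-i}$.

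Request stage 2. For each place, the schedule induces a spread of its tokens.

If $p$ is a gate, then $y(p)<1$, since the strategy never lets a gate open. So $p$ has fewer than $\theta$ tokens after stage 1. By Lemma 2(b), some $v_p\in V_{o,p}$ receives no token, and we choose it. No token on $p$ survives, and none reaches $\top$.

If $p$ is not a gate, choose a word $v_p\in V_{o,p}$ with the fewest tokens. Their number is at most
$$\frac{\theta y(p)\,k^\ell}{\theta k^{-e_o(p)}\,k^{\ell-1}}=k^{e_o(p)+1}y(p).$$
After stages 3 and 4 they have at most $Uk^{e_o(p)}y(p)$ descendants. The invariant is preserved.

After $i$ rounds there are therefore at most $U(|x|+ck^{-i})$ tokens. Since $\liminf|x|=0$, this bound is below one for some $i$. The requests made so far form a word of $L(\mathcal T)=L$ with a zero population, a contradiction. □

### 4.2 A Single Fragment

When describing operations, we use the defaults that every place may move to itself, there are no gates, and all exponents are zero.

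**Theorem 5.** *For all fixed $2\le k<n$, deciding whether a target has a lossless $k$-branching RTF in a system of $n$ deterministic behaviors is Ackermann-complete. Hardness holds even when $L=L(\mathcal T)$.*

*Proof.* Membership is Corollary 1. For hardness, take a reset machine. We may assume that every state has an outgoing instruction, by adding decrements of a counter that is always zero. We build a program that is safe from 1 if the machine has an infinite run, and drainable from 1 otherwise. Theorem 2 and Lemma 3 then give the result.

The places are $\mathsf{unit}$ (initial), $\mathsf{pay}$, a place $\mathsf{cnt}_i$ for each counter, and a place $\mathsf{sel}_\iota$ for each instruction. We use three building blocks.

- Empty$(p)$ is an operation with no move from $p$.
- Audit$(p)$ offers the user two operations. The first just continues. The second, the *challenge*, has $p\to p$ as its only move, makes $p$ a gate, and leads to a mode that loops forever.
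- Charge$(p)$ is an operation with the extra move $p\to\mathsf{pay}$, followed by Audit$(\mathsf{pay})$.

A challenge lets the supervisor open the gate if $x(p)\ge1$. If $x(p)<1$, it makes $x$ zero forever.

Each machine state $z$ is a mode with a single operation. Its moves from $\mathsf{unit}$ are exactly those to $\mathsf{sel}_\iota$, for the instructions $\iota$ leaving $z$. In the next mode there is one operation for each such $\iota$. In that operation, the only move from $\mathsf{sel}_\iota$ goes to $\mathsf{unit}$, and all other places $\mathsf{sel}_{\iota'}$ are gates. The program then runs the following block and enters the destination state of $\iota$.

- For $\mathrm{reset}_i$: Empty$(\mathsf{cnt}_i)$.
- For $\mathrm{dec}_i$: Charge$(\mathsf{cnt}_i)$, then Empty$(\mathsf{pay})$.
- For $\mathrm{inc}_i$: an operation with exponent 1 on $\mathsf{unit}$; then $k-2$ repetitions of Charge$(\mathsf{unit})$ and Empty$(\mathsf{pay})$; then Charge$(\mathsf{unit})$ and Audit$(\mathsf{unit})$; and finally an operation whose only move from $\mathsf{pay}$ goes to $\mathsf{cnt}_i$.

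Suppose the machine has an infinite run. The supervisor moves its unit to the place of the next instruction of that run, and pays exactly one at each charge. If the user picks another instruction or makes a challenge, a gate opens. Otherwise, each block ends with amount one on $\mathsf{unit}$ and the current counter values on the places $\mathsf{cnt}_i$. The program is safe from 1.

Suppose there is no infinite run. The user challenges exactly when the audited amount is below one. As long as she does not challenge, we show that the chosen instructions form a run of the machine, and that between blocks its counter values $\nu_i$ satisfy
$$x(\mathsf{unit})\le1,\qquad x(\mathsf{cnt}_i)\le\nu_i,$$
with all other places empty.

After the first operation, the places $\mathsf{sel}_\iota$ hold at most one unit in total. The user picks an instruction leaving $z$ whose place holds the most. All other places $\mathsf{sel}_{\iota'}$ hold less than one, so no gate opens. A reset clearly preserves the invariant. An unchallenged decrement removes at least one from $\mathsf{cnt}_i$. Hence $\nu_i\ge1$, the instruction is enabled, and the invariant is preserved.

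In an increment, $\mathsf{unit}$ first grows to at most $k$. After $k-2$ charges it holds at most 2. The last charge moves at least one to $\mathsf{pay}$, so $\mathsf{unit}$ retains at most one. The audit then shows that $\mathsf{unit}$ holds at least one, so $\mathsf{pay}$ holds at most one. Again the invariant is preserved.

Since there is no infinite run, the user eventually challenges. The program is drainable from 1. □

**Corollary 2.** *Fix $2\le k<n$, and consider the instances with $n$ deterministic behaviors that have a lossless $k$-branching RTF. No primitive recursive function of the instance size bounds the number of states of the smallest such RTF.*

*Proof.* Given such a bound, one could enumerate all $k$-branching behaviors within it and test each for simulation by $\mathcal T^*$ and language equality with $\mathcal T^*$. This would be a primitive recursive algorithm, contradicting Theorem 5. □

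### 4.3 Finite Families of Fragments

We now leave the size of the cover unspecified. The user may make an arbitrary finite choice once, before her first request, and is limited to $k$ choices per request afterwards.

**Theorem 6.** *For all fixed $2\le k<n$, it is undecidable whether a target has a $k$-cover of some finite size in a system of $n$ deterministic behaviors. This holds even when $L=L(\mathcal T)$.*

*Proof.* Given a Minsky machine, we build a program that is safe from some $c$ if the machine's run is finite, and drainable from every $c$ otherwise. Theorem 2 and Lemma 3 then apply. The use of a timer and two opposite checkers per counter follows Almagor et al. [1].

The modes are the machine states and an initial mode $\mathsf{home}$. The places are $\mathsf{bank}$ (initial), $\mathsf{timer}$, and $\mathsf{up}_i,\mathsf{down}_i$ for $i\in[2]$. Put $K=k^4$. There are three kinds of operations.

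- *Open* leads from $\mathsf{home}$ to the machine's initial state. It allows moves from $\mathsf{bank}$ to every place, and all its exponents are $-1$.
- Each *instruction* is an operation between its own states, available regardless of counter values. It allows the extra moves $\mathsf{down}_1\to\mathsf{bank}$ and $\mathsf{down}_2\to\mathsf{bank}$. An instruction $\mathrm{zero}_i$ also allows $\mathsf{up}_i\to\mathsf{bank}$. The exponent of $\mathsf{timer}$ is $-1$. The exponents of $(\mathsf{up}_i,\mathsf{down}_i)$ are $(4,-4)$ for $\mathrm{inc}_i$ and $(-4,4)$ for $\mathrm{dec}_i$.
- *Close* leads from any machine state to $\mathsf{home}$. Its only moves are $\mathsf{timer}\to\mathsf{timer}$ and those from $\mathsf{bank}$, $\mathsf{down}_1$ and $\mathsf{down}_2$ to $\mathsf{bank}$. The place $\mathsf{timer}$ is a gate.

Suppose the run ends after $H$ steps. Let $\alpha=K^H$ and $c=5k\alpha$. Whenever the play is at $\mathsf{home}$ with at least $c$ in the bank, the supervisor sends $k\alpha$ to each of the five other places. It leaves these amounts where they are as long as the user follows the run. After $j\le H$ steps, with counter values $\nu_i\le j$,
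$$x(\mathsf{timer})=\alpha k^{-j},\qquad x(\mathsf{up}_i)=\alpha K^{\nu_i},\qquad x(\mathsf{down}_i)=\alpha K^{-\nu_i}.$$
These are positive integers, so nothing is lost to rounding. If the user closes during this phase, the timer gate opens.

Otherwise, by step $H+1$ she picks a disabled instruction. If it is $\mathrm{zero}_i$, then $\nu_i\ge1$, and the supervisor moves at least $\alpha K$ from $\mathsf{up}_i$ to the bank. If it is $\mathrm{dec}_i$, then $\nu_i=0$, so $\mathsf{down}_i$ grows to $\alpha K$, and the supervisor moves it to the bank in the next round. This amount stays in the bank until the play returns to $\mathsf{home}$, if it ever does. Since $k^3\ge8$, we have $\alpha K\ge c$. The program is safe from $c$.

Suppose instead that the run is infinite, and let $c$ be arbitrary. Choose $j$ with $k^j\ge c$. The user repeats the following cycle: open, follow the first $j$ steps of the run, and close. Consider a cycle that starts with $\beta\le c$ in the bank and nothing elsewhere. Between open and close, define
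$$\Phi=x(\mathsf{bank})+\sum_{i=1}^2\Big(K^{-\nu_i}x(\mathsf{up}_i)+K^{\nu_i}x(\mathsf{down}_i)\Big).$$

After open, $\Phi\le\beta/k$. A move from $\mathsf{down}_i$ to the bank does not increase $\Phi$, because $\nu_i\ge0$. A move from $\mathsf{up}_i$ to the bank is possible only at $\mathrm{zero}_i$, where $\nu_i=0$, so it does not change $\Phi$. The exponents of each instruction exactly compensate for its change to $\nu_i$. Hence $\Phi\le\beta/k$ until close.

At close, the timer holds at most $ck^{-j-1}<1$, so its gate stays shut. The bank ends with at most $\Phi\le\beta/k$, and all other places are empty. Each cycle thus divides the total by at least $k$, and the program is drainable from $c$. □

## 5 Conclusions

The SRTF is optimal with respect to simulation [17, 18], and for a fixed number of deterministic behaviors it is easy to compute [7]. We have considered a different measure, the number of choices put to the user, which to our knowledge has not been studied for target fragments. With $n\ge3$ deterministic behaviors, $n$ choices always suffice, yet deciding whether $n-1$ suffice is Ackermann-complete.

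Several other models give a controller information about the future. In lookahead delegation [9, 13], it sees a bounded number of upcoming requests. Here the information per request is bounded, but it may concern requests arbitrarily far ahead. This is closer to online computation with advice [6], where bounds are usually proved for individual problems, whereas we take the finite-state problem as input. The guessing stage of Lemma 3 is related to the string guessing method from that area [4].

Tokens on a nondeterministic automaton appear in population control [3] and in explorability [10], where they do not multiply. They may be duplicated in the width game [12], subject to a fixed total. In [2], their initial number depends on the input length. Our model bounds the number of children of each token and leaves the total unbounded.

The closest technical analogue is universality of one-counter nets. It is Ackermann-complete for a given initial counter value [11] and undecidable when that value is existentially quantified [1]. In a one-counter net, only the best run into each state matters. Here tokens must be shared among runs, and tokens from different runs add up. Moreover, a composition problem has no weights, so the arithmetic has to be built from delegations alone, as in Lemmas 2 and 3.

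Two questions remain. Our reductions use action alphabets that grow with the input, and we have not treated fixed alphabets. They also rely on cancelling the growth of the population exactly. We do not know whether an elementary algorithm can distinguish instances in which $k$ choices suffice from those in which even $k+1$ do not.
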